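# WHY DIFFUSION SAMPLING AVOIDS PINSKER'S SQUARE ROOT: A SHORT PROOF OF THE INFORMATION BOUND IN TV

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aghapour & Bayraktar (2026) proved that the total-variation discretization error of the posterior-mean diffusion sampler is linear in the relative step size $h$ and in the mutual information $I_\Gamma$ at the final noise level. Their proof uses a nonlinear change of variables, a matrix inequality for the posterior covariance, and two killed Markov chains. We give a shorter proof that uses none of these. The main observation is that the log-likelihood ratio of one step becomes almost nonnegative when it is averaged given the step's endpoint. Total variation is then bounded by a KL divergence plus a small correction, with no square root. The assumptions are unchanged, score error is included, and the discretization term improves slightly, to $3hI_\Gamma$.

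## 1 INTRODUCTION

A diffusion sampler approximates the reverse of a noising process by finitely many Gaussian steps (Sohl-Dickstein et al., 2015; Ho et al., 2020). Its KL error has an elementary analysis and is of first order in the step size (Reeves & Pfister, 2025). Pinsker's inequality turns this into a total-variation bound of order only one half. First-order bounds in total variation have required longer arguments (Li & Yan, 2025; Liang et al., 2025).

We revisit the dimension-free bound of Aghapour & Bayraktar (2026). Consider a signal $V\in\mathbb R^d$ with $R=\mathbb E\|V\|^2<\infty$, a parameter $\sigma\ge0$, and the noisy observations

$$X_t=V+\sqrt{t+\sigma^2}\,G,\qquad G\sim\mathcal N(0,I_d)\text{ independent of }V.$$

The sampler runs from time $T$ down to time $\delta$. Its output has law $\widehat P_\delta$, and its target is the law $P_\delta$ of $X_\delta$. Put

$$\Gamma=\frac1{\delta+\sigma^2},\qquad I_\Gamma=I\big(V;\sqrt\Gamma\,V+G\big),\qquad r=\frac R{T+\sigma^2}.$$

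Their main result (their Theorem 2) covers any grid with largest relative step $h$ and any denoiser with prediction error at most $e_{\rm apx}$. It states that

$$\mathrm{TV}(P_\delta,\widehat P_\delta)\le \tfrac12\sqrt r+h(3I_\Gamma+r)+h^2\big(I_\Gamma+\tfrac r2\big)+\tfrac12\sqrt{e_{\rm apx}}.\tag{1}$$

**Main message.** The likelihood ratio from the KL analysis is enough to prove (1). Let $\ell$ be the log-ratio of the exact transition density to its Gaussian approximation. Its mean is the KL error of the step, and its fluctuations account for Pinsker's square root. A test function of the endpoint, however, sees only the conditional mean of $\ell$ given that endpoint. One application of $\mathrm{KL}\ge0$ shows that this conditional mean is nonnegative up to a small correction.

The contributions are as follows.

- **A one-step bound without a Jacobian (Lemmas 2 and 3).** The only posterior statistics involved are the mean and the total variance. The resulting bound telescopes over the grid.
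- **Score error without killed chains (Proposition 1).** A backward recursion on one bounded test function handles score error and initialization together.
- **The full theorem (Theorem 1).** Under the hypotheses of (1),
$$\mathrm{TV}(P_\delta,\widehat P_\delta)\le 3hI_\Gamma+\tfrac12\sqrt{r+e_{\rm apx}}.$$

Beyond Bayes' rule and Jensen's inequality, the proof uses three classical facts: Gaussian integration by parts, Hoeffding's lemma, and the I–MMSE identity. They are stated in Section A.

## 2 Related work

First-order total-variation bounds were obtained by Li & Yan (2025) in terms of ambient dimension, and by Liang et al. (2025) in terms of intrinsic dimension. Both separate discretization error from score error by auxiliary chains with an added point at infinity. Jiao et al. (2025) use an auxiliary process built from the probability-flow ODE.

On the KL side, Reeves & Pfister (2025) analyze the sampler in discrete time through the I–MMSE identity of Guo et al. (2005). We borrow their coordinates, and Lemma 1 and inequality (8) are theirs. Wainwright (2026) bounds each step's KL error by its relative size times an increment of $I(\eta)-\frac12\eta\,m(\eta)$, in the notation below. Lemma 3 has the same form in total variation.

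The closest work is Aghapour & Bayraktar (2026), which contains the only earlier proof of (1) that we know. We keep their one-step error $D_k$. We also keep their insights that a one-sided estimate suffices and that matching the posterior mean removes the linear term. Table 1 lists what changes.

Table 1: Ingredients of the two proofs. Both use I–MMSE.

| Task | Aghapour & Bayraktar (2026) | This paper |
|---|---|---|
| Compare one step | Global inversion of the drift map, its Jacobian, Jensen, and a log-determinant estimate | $\mathrm{KL}\ge0$ and one integration by parts |
| Control the remainder | Matrix MMSE-drop lemma, by Loewner comparison with a linear estimator | The mean of $\ell$ and Pythagoras |
| Add score error | Two thinned chains with a cemetery state, the KL chain rule, and Pinsker | Jensen and Hoeffding |

The conditional mean of $\ell$ is the quantity behind the usual variational bound for diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020). To our knowledge, the lower bound on it in Lemma 2 is new. Proposition 1 combines two known devices: the logarithmic transform of stochastic control (Dupuis & Ellis, 1997), and the derivation of Pinsker's inequality from Hoeffding's lemma (Boucheron et al., 2013). Dupuis & Mao (2019) study the related idea of restricting the test functions in the variational formula for KL.

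## 3 The sampler and its likelihood ratio

**Grid and sampler.** Take $T=t_0>\dots>t_K=\delta\ge0$ with $\delta+\sigma^2>0$, and set

$$\eta_k=\frac1{t_k+\sigma^2},\quad \Delta_k=\eta_k-\eta_{k-1},\quad h_k=\frac{\Delta_k}{\eta_{k-1}},\quad a_k=\frac{\eta_{k-1}}{\eta_k},\quad h=\max_kh_k.$$

Let $\widehat M_t$ be a measurable estimate of $M_t(x)=\mathbb E[V\mid X_t=x]$. Let $\xi_0,\dots,\xi_K$ be standard Gaussian vectors, independent of one another and of $V$. The sampler starts at $\widehat Y_0=\xi_0/\sqrt{\eta_0}$ and iterates

$$\widehat Y_k=a_k\widehat Y_{k-1}+(1-a_k)\widehat M_{t_{k-1}}(\widehat Y_{k-1})+\sqrt{(1-a_k)/\eta_k}\;\xi_k.$$

Its output $\widehat Y_K$ has law $\widehat P_\delta$, and its prediction error is

$$\mathcal E_{\rm apx}=\sum_{k=1}^K\Delta_k\varepsilon_k^2,\qquad \varepsilon_k^2=\mathbb E\big\|(M_{t_{k-1}}-\widehat M_{t_{k-1}})(X_{t_{k-1}})\big\|^2.$$

**Rescaling.** Put $\widehat Z_k=\eta_k\widehat Y_k$, $N_k(z)=M_{t_k}(z/\eta_k)$ and $\widehat N_k(z)=\widehat M_{t_k}(z/\eta_k)$. The rescaled sampler and its exact counterpart are

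$$\begin{aligned}\widehat Z_0&=\sqrt{\eta_0}\,\xi_0,&\widehat Z_k&=\widehat Z_{k-1}+\Delta_k\widehat N_{k-1}(\widehat Z_{k-1})+\sqrt{\Delta_k}\,\xi_k,\\ Z_0&=\eta_0V+\sqrt{\eta_0}\,\xi_0,& Z_k&=Z_{k-1}+\Delta_kV+\sqrt{\Delta_k}\,\xi_k.\end{aligned}$$

The pair $(V,Z_k)$ has the law of $(V,\eta_kX_{t_k})$. Hence $N_k(Z_k)=\mathbb E[V\mid Z_k]$, and it suffices to compare the laws of $Z_K$ and $\widehat Z_K$. Define the one-step error by

$$D_k=\mathrm{TV}\big(\mathcal L(Z_k),\mathcal L(Z_k^\star)\big),\qquad Z_k^\star=Z_{k-1}+\Delta_kN_{k-1}(Z_{k-1})+\sqrt{\Delta_k}\,\xi_k.$$

We will bound it using the channel functions

$$I(\eta)=I(V;\sqrt\eta\,V+G),\qquad m(\eta)=\mathbb E\big\|V-\mathbb E[V\mid\sqrt\eta\,V+G]\big\|^2.$$

**One step.** Fix $k$. Write $\eta,Z,N$ for the quantities with index $k-1$, and $\eta',Z',N'$ for those with index $k$. Put $\Delta=\Delta_k$, $a=a_k$ and $s=a\Delta$. Let $\varphi_u$ be the density of $\mathcal N(0,uI_d)$. If $\mu$ is the law of $V$, the posteriors given $Z=z$ and given $Z'=z'$ are

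$$\pi_z(dv)\propto e^{\langle z,v\rangle-\eta\|v\|^2/2}\mu(dv),\qquad \pi'_{z'}(dv)\propto e^{\langle z',v\rangle-\eta'\|v\|^2/2}\mu(dv).\tag{2}$$

The first has mean $N(z)$ and total variance $c(z)=\int\|v-N(z)\|^2\pi_z(dv)$. Given $Z=z$, the densities of $Z'$ and $Z_k^\star$ have log-ratio

$$\ell(z,z')=\log\frac{\int\varphi_\Delta(z'-z-\Delta v)\,\pi_z(dv)}{\varphi_\Delta(z'-z-\Delta N(z))}.$$

We omit the arguments of $\ell(z,z')$, $c(z)$, $N(z)$ and $N'(z')$. Inside expectations they are evaluated at $(Z,Z')$.

## 4 The sampling guarantee from the conditional log-likelihood ratio

Let $J=I(\eta')-I(\eta)$ be the information gained in the step.

**Lemma 1** (Mean of the log-ratio; Reeves & Pfister, 2025)**.** *The variable $\ell$ is integrable, and $\mathbb E\,\ell=\frac\Delta2m(\eta)-J$.*

**Lemma 2** (Almost nonnegative given the endpoint)**.** *Define*

$$b=\frac{\Delta-s}2\,c+\frac s2\,\|N-N'\|^2\ \ge0.$$

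*Then $\mathbb E[\ell+b\mid Z']\ge0$ almost surely.*

These two lemmas control total variation directly. For measurable $f:\mathbb R^d\to[0,1]$, the inequalities $1-e^{-\ell}\le\ell\le\ell+b$ give

$$\mathbb Ef(Z')-\mathbb Ef(Z_k^\star)=\mathbb E\big[f(Z')(1-e^{-\ell})\big]\le\mathbb E\big[f(Z')\,\mathbb E[\ell+b\mid Z']\big]\le\mathbb E[\ell+b].\tag{3}$$

The last step is Lemma 2. Evaluating the right side gives the next bound.

**Lemma 3** (One-step error)**.** *With $\Phi(\eta)=3I(\eta)-\eta\,m(\eta)$,*

$$D_k\le h_k\big(\Phi(\eta_k)-\Phi(\eta_{k-1})\big).\tag{4}$$

**Proposition 1** (Assembling the steps)**.** *For every grid,*

$$\mathrm{TV}(P_\delta,\widehat P_\delta)\le\sum_{k=1}^KD_k+\frac12\sqrt{r+\mathcal E_{\rm apx}}.\tag{5}$$

**Theorem 1** (Total-variation guarantee)**.** *Assume $R<\infty$ and $\mathcal E_{\rm apx}\le e_{\rm apx}$. On any grid,*

$$\mathrm{TV}(P_\delta,\widehat P_\delta)\le3hI_\Gamma+\frac12\sqrt{\frac R{T+\sigma^2}+e_{\rm apx}}.\tag{6}$$

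*In particular, (1) holds.*

**Proof idea.** Given $Z'$, the earlier state is $Z=aZ'+B$, where $B$ is independent Gaussian noise of variance $s$. Draw $v$ from $\pi_Z$. The joint log-density of $(Z,v)$ has gradient $-B/s+v-N(Z)$ in its first variable. Freezing $N(Z)$ at $N'$ suggests a reference law under which $B$, given $v$, is Gaussian with mean $s(v-N')$. The KL divergence to this reference law equals $\mathbb E[\ell+b\mid Z']$ exactly, which gives Lemma 2. Section B contains the complete proofs.

## 5 Consequences

Any upper bound on $I_\Gamma$ can be inserted in (6). We record the rate–distortion form given by Aghapour & Bayraktar (2026), with the improved constant. Let $\mathcal R_V(D)$ be the infimum of $I(V;U)$ over random vectors $U$ with $\mathbb E\|V-U\|^2\le D$.

**Corollary 1** (Geometric grid)**.** *Under the assumptions of Theorem 1, let $L=\log(\Gamma/\eta_0)$, $\eta_k=\eta_0e^{kL/K}$ and $K\ge2L$. Then*

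$$\mathrm{TV}(P_\delta,\widehat P_\delta)\le3.9\,\frac LK\,I_\Gamma+\frac12\sqrt{r+e_{\rm apx}},\qquad\text{and}\qquad I_\Gamma\le\mathcal R_V(1/\Gamma)+\frac12.$$

## 6 Limitations and Conclusion

The contribution is the proof. Bound (6) removes lower-order terms from (1) but has the same rate, and we do not decide whether linear dependence on $I_\Gamma$ is necessary. Like the original argument, ours is specific to the sampler that uses the Gaussian-bridge variance.

For this sampler, one likelihood ratio controls both errors. Its mean gives the KL error of a step, and its near-positivity given the endpoint gives the first-order bound in total variation.

## AI use statement

An AI system developed the argument and wrote this paper. The proofs have not been machine-verified, and no claim relies on numerical experiments.

## A Preliminaries

We use $\mathrm{TV}(P,Q)=\sup_A\big(P(A)-Q(A)\big)=\sup_{0\le f\le1}\int f\,d(P-Q)$ and the following classical results.

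- **Gaussian integration by parts** (Stein, 1981). Let $B\sim\mathcal N(0,sI_d)$ and $g\in C^1(\mathbb R^d;\mathbb R^d)$. If $\|g(B)\|^2$ and each $\partial_ig_i(B)$ are integrable, then $\mathbb E\langle B,g(B)\rangle=s\,\mathbb E\operatorname{div}g(B)$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $0\le U\le1$ and $\lambda>0$, then $\log\mathbb Ee^{\lambda U}\le\lambda\,\mathbb EU+\lambda^2/8$.
- **I–MMSE** (Guo et al., 2005). If $R<\infty$, then $I(\eta)=\frac12\int_0^\eta m(u)\,du<\infty$.

**Lemma 4** (Channel facts)**.** *In the one-step notation of Section 3:*

*(a) $B=Z-aZ'$ has law $\mathcal N(0,sI_d)$ and is independent of $(V,Z')$.*

*(b) $\mathbb E\,c=m(\eta)$ and $\mathbb E\|N-N'\|^2=m(\eta)-m(\eta')$.*

*(c) $N$ is smooth, each $\partial_iN_i$ is nonnegative, and $\operatorname{div}N=c$. Here $i$ indexes coordinates.*

*(d) For all $z,z'$,*

$$\log\frac{d\pi_z}{d\pi'_{z'}}(v)=\ell-\langle z'-z-\Delta N,\,v-N\rangle+\frac\Delta2\|v-N\|^2.\tag{7}$$

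*Proof.* (a) The vector $W=Z-\eta V\sim\mathcal N(0,\eta I_d)$ is independent of $(V,\xi_k)$, and $B=(1-a)W-a\sqrt\Delta\,\xi_k$. So $B$ has variance $(1-a)^2\eta+a^2\Delta=s$. Its covariance with $Z'-\eta'V=W+\sqrt\Delta\,\xi_k$ is $(1-a)\eta-a\Delta=0$.

(b) The first identity is the definition of $m$. By (a), $N'=\mathbb E[V\mid Z,Z']$, so the second is Pythagoras' theorem.

(c) The Gaussian factor in (2) permits differentiation under the integral. This gives $\partial_iN_i(z)=\operatorname{Var}_{\pi_z}(v_i)$.

(d) By (2), $\pi'_{z'}(dv)$ is proportional to $\varphi_\Delta(z'-z-\Delta v)\,\pi_z(dv)$. The normalizing constant is $e^\ell\varphi_\Delta(z'-z-\Delta N)$. Take logarithms and expand the square. □

Part (b) holds for any $0<\eta<\eta'$, so $m$ is nonincreasing. I–MMSE therefore gives

$$(\eta'-\eta)\,m(\eta')\le2\big(I(\eta')-I(\eta)\big),\qquad0\le\eta<\eta'.\tag{8}$$

## B Proof of the total-variation guarantee

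### B.1 The one-step error

*Proof of Lemma 1.* Evaluate (7) at $(z,z',v)=(Z,Z',V)$. The left side is

$$\log\frac{d\pi_Z}{d\mu}(V)-\log\frac{d\pi'_{Z'}}{d\mu}(V).$$

These two information densities are integrable, with means $I(\eta)$ and $I(\eta')$. Since $Z'-Z=\Delta V+\sqrt\Delta\,\xi_k$, the right side is

$$\ell-\sqrt\Delta\,\langle\xi_k,V-N\rangle-\frac\Delta2\|V-N\|^2.$$

The noise $\xi_k$ is independent of $(V,Z)$. Hence $\ell$ is integrable and $-J=\mathbb E\,\ell-\frac\Delta2m(\eta)$. □

*Proof of Lemma 2.* Fix $z'$ such that $\ell$, $c$ and $\|N\|^2$ are integrable given $Z'=z'$. Almost every $z'$ qualifies. With $B=z-az'$, define two probability laws for the pair $(z,v)$:

$$\alpha(dz,dv)=\varphi_s(B)\,dz\;\pi_z(dv),\qquad \beta(dz,dv)=\pi'_{z'}(dv)\;\varphi_s\big(B-s(v-N')\big)\,dz.$$

By (7),

$$\log\frac{d\alpha}{d\beta}=\ell-\langle z'-z-\Delta N,\,v-N\rangle+\frac\Delta2\|v-N\|^2-\langle B,v-N'\rangle+\frac s2\|v-N'\|^2.$$

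Integrate against $\alpha$, first in $v$. This is permitted because the negative part of $\log(d\alpha/d\beta)$ is always $\alpha$-integrable. Under $\pi_z$, the vector $v$ has mean $N$ and total variance $c$. By Lemma 4(a), the $z$-marginal of $\alpha$ is the law of $Z$ given $Z'=z'$. Therefore

$$\mathrm{KL}(\alpha\|\beta)=\mathbb E\Big[\ell+\frac{\Delta+s}2\,c-\langle B,N-N'\rangle+\frac s2\|N-N'\|^2\ \Big|\ Z'=z'\Big].$$

Here $N=N(az'+B)$, while $N'$ is constant. Gaussian integration by parts and Lemma 4(c) give

$$\mathbb E\big[\langle B,N-N'\rangle\mid Z'=z'\big]=s\,\mathbb E[c\mid Z'=z'].$$

Thus $\mathbb E[\ell+b\mid Z'=z']=\mathrm{KL}(\alpha\|\beta)\ge0$. □

*Proof of Lemma 3.* Abbreviate $m=m(\eta)$ and $m'=m(\eta')$. By Lemma 4(b), $\mathbb E\,b=\frac\Delta2(m-am')$. So (3) and Lemma 1 give

$$D_k\le\Delta m-\frac a2\Delta m'-J=h_k(\eta m-\eta'm')+\Big(1+h_k-\frac a2\Big)\Delta m'-J,$$

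where the equality uses $h_k\eta=\Delta$ and $h_k\eta'=(1+h_k)\Delta$. By (8), $\Delta m'\le2J$. The last two terms therefore sum to at most $(1+2h_k-a)J$. Since $a=1/(1+h_k)\ge1-h_k$, this is at most $3h_kJ$, which proves (4). □

### B.2 Score error and initialization

*Proof of Proposition 1. Step 1: shifting a Gaussian.* For bounded measurable $f$, points $x,y\in\mathbb R^d$ and $u>0$, the Gaussian density ratio gives

$$\mathbb E\,e^{f(y+\sqrt uG)}=\mathbb E\exp\Big(f(x+\sqrt uG)+\frac{\langle y-x,G\rangle}{\sqrt u}-\frac{\|x-y\|^2}{2u}\Big).$$

Jensen's inequality yields the familiar log-Harnack inequality

$$\mathbb Ef(x+\sqrt uG)\le\log\mathbb E\,e^{f(y+\sqrt uG)}+\frac{\|x-y\|^2}{2u}.\tag{9}$$

*Step 2: a backward recursion.* Fix a Borel set $A$ and $\lambda>0$. Define

$$f_K=\lambda\mathbf 1_A,\qquad f_{k-1}(z)=\log\mathbb E\exp f_k\big(z+\Delta_k\widehat N_{k-1}(z)+\sqrt{\Delta_k}\,G\big).$$

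Every $f_k$ takes values in $[0,\lambda]$, and $\mathbb Ee^{f_k(\widehat Z_k)}$ does not depend on $k$. Use the definition of $D_k$, and then (9) conditionally on $Z_{k-1}$:

$$\mathbb Ef_k(Z_k)\le\lambda D_k+\mathbb Ef_k(Z_k^\star)\le\lambda D_k+\mathbb Ef_{k-1}(Z_{k-1})+\tfrac12\Delta_k\varepsilon_k^2.$$

For the initial state, use (9) conditionally on $V$, with $x=\eta_0V$, $y=0$ and $u=\eta_0$. Then apply Hoeffding's lemma:

$$\mathbb Ef_0(Z_0)\le\frac r2+\log\mathbb Ee^{f_0(\widehat Z_0)}=\frac r2+\log\mathbb Ee^{\lambda\mathbf 1_A(\widehat Z_K)}\le\frac r2+\lambda\,\mathbb P(\widehat Z_K\in A)+\frac{\lambda^2}8.$$

*Step 3: conclusion.* Adding these inequalities and dividing by $\lambda$ gives

$$\mathbb P(Z_K\in A)-\mathbb P(\widehat Z_K\in A)\le\sum_kD_k+\frac{r+\mathcal E_{\rm apx}}{2\lambda}+\frac\lambda8.$$

The infimum of the last two terms over $\lambda>0$ is $\frac12\sqrt{r+\mathcal E_{\rm apx}}$. Taking the supremum over $A$ proves (5). □

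### B.3 Proof of the theorem

*Proof of Theorem 1.* Since $D_k\ge0$, the increments of $\Phi$ in (4) are nonnegative. We may therefore replace each $h_k$ by $h$ and sum:

$$\sum_kD_k\le h\big(\Phi(\Gamma)-\Phi(\eta_0)\big).$$

By definition, $\Phi(\Gamma)\le3I_\Gamma$. By (8), $\eta_0m(\eta_0)\le2I(\eta_0)$, so $\Phi(\eta_0)\ge0$. Proposition 1 now gives (6). Finally, (6) implies (1) because $\sqrt{r+e_{\rm apx}}\le\sqrt r+\sqrt{e_{\rm apx}}$. □

## C Proof of the consequences

*Proof of Corollary 1.* By convexity, $e^x-1\le2(e^{1/2}-1)x\le1.3x$ on $[0,\frac12]$. Hence $h\le1.3L/K$, and the first claim follows from (6).

For the second, let $\mathbb E\|V-U\|^2\le1/\Gamma$, and put $O=\sqrt\Gamma\,V+G$ with $G$ independent of $(V,U)$. The chain rule gives $I_\Gamma\le I(V;U)+I(V;O\mid U)$. Using $\mathcal N(\sqrt\Gamma\,U,I_d)$ as a reference law for $O$ given $U$ bounds the last term by $\frac\Gamma2\mathbb E\|V-U\|^2\le\frac12$. Take the infimum over $U$. □
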